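\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}
\title{\bf\Large Discrete Langevin Sampling of Binary Data\\ under a Spectral Condition on the Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete Langevin samplers use a score function to update all bits of a binary vector in parallel. Their known contraction guarantees require every entry of the Jacobian of the score to be of order $1/d$ in dimension $d$. We show that a bound on the operator norm of this Jacobian is enough, for the one-stage and two-stage samplers, at every step-size, and for bounded scores that need not be gradients. When the entries of the score are small, the threshold on the norm tends to one, which is optimal. We also bound the stationary bias in Wasserstein distance and in total variation. In the setting of Bach and Saremi, with Lipschitz constant $\beta_2$, this reduces the Wasserstein bound for the two-stage sampler from $d\sqrt{d\beta_2}$ to the optimal order $d\beta_2$. For data with Bernoulli noise of parameter $\alpha$, the largest eigenvalue of the posterior covariance replaces $d$ in the condition $\alpha^2d\lesssim1$. Over all priors, the limit for polynomial mixing is $\alpha^2d\asymp\log d$.
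\end{abstract}

\section{Introduction}
Our goal is to sample a distribution $q$ on $\{-1,1\}^d$ that is accessible only through a score function $s$. In $\rb^d$, the standard tool for this task is the Langevin algorithm. Its contraction is governed by the eigenvalues of the Jacobian of the score, and its bias is proportional to the step-size.

On the hypercube, \citet{zhang2022langevin} proposed a one-stage analogue, and \citet{bach2025} a two-stage analogue modeled on the proximal sampler of \citet{lee2021}. The motivation of the latter is generative modeling: if $q$ is the law of data whose signs have been flipped at random, its score can be learned by denoising. Bach and Saremi assume that $s=\nabla\log q$ for an extension of $q$ to $\rb^d$, with
\begin{equation}\label{eq:old}
\|s(y)\|_\infty\leqslant\beta_1,\qquad \|s(y)-s(y')\|_\infty\leqslant\beta_2\|y-y'\|_1 .
\end{equation}
They prove that the sampler with $k\in\{1,2\}$ stages contracts the Wasserstein distance $W$ of the Hamming metric if $4k\,d\beta_2\,e^{2k\beta_1}\leqslant1$ (their Propositions 3.1 and 3.3). For $k=2$, under a convexity assumption on $\log q$ and for a step-size $\eta$ with $e^{-2/\eta+2\beta_1}\leqslant1/d$, their Proposition 3.4 bounds the bias of the stationary law $q'$ by
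\begin{equation}\label{eq:oldbias}
W(q',q)\leqslant12\,d\sqrt{d\beta_2}.
\end{equation}
The order improves to $d^2\beta_2$ as $\eta\to0$. The dimension thus enters three times. It restricts the target, it limits the sampler to $O(1)$ flips per step, and it makes the bias bound comparable to the diameter of the cube when $d\beta_2$ is of constant order.

\subsection{Contributions}
We remove these three factors of $d$ without changing the algorithms. Constants in this overview may depend on $\beta_1$, which is small for noisy data.

First, $d\beta_2$ can be replaced by the operator norm $L$ of the discrete Jacobian of $s$ (Proposition~\ref{prop:contract}). One always has $L\leqslant d\beta_2$, and the ratio can be as large as $d$. The score is any bounded vector field, for instance a learned one. The condition tends to $L<1$ in the regime of small entries, and fails beyond this value.

Second, we bound the bias at every step-size, without convexity (Proposition~\ref{prop:bias}). The bound is the sum of a score error and a term of first order in $e^{-2/\eta}$. Under the hypotheses of \eq{oldbias} it gives
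$$W(q',q)\leqslant C\,d\beta_2,$$
which is smaller by a factor of order at least $d$, and is attained (Proposition~\ref{prop:lower}). We obtain a similar bound in total variation.

Third, for data with Bernoulli noise of parameter $\alpha$, the condition becomes $\alpha^2\Lambda<1-O(\alpha)$, where $\Lambda\leqslant d$ bounds the posterior covariance (Proposition~\ref{prop:noisy}). For weakly correlated data, $\alpha$ can thus be independent of $d$. For arbitrary data, we extend the range from $\alpha\lesssim1/\sqrt d$ to $\alpha\lesssim\sqrt{(\log d)/d}$ and show that it ends there (Proposition~\ref{prop:all}).

\subsection{Related work}
The closest work is by \citet{gissler2026}, who adjust the score so that the bias vanishes with the step-size. For the two-stage sampler with their Glauber score, they obtain $W(q',q)\leqslant\frac{d^3}{2}(1+e^{-1/\eta})^{d-1}e^{-1/\eta}$ when $8d\beta_2\leqslant1$ and $\eta$ is small. Our bound for this sampler is $CLd\,e^{-2/\eta}$. For the one-stage sampler with their Gibbs score, they obtain $4d/(1+e^{2/\eta})$ when $4d\beta_2\leqslant1$ and $e^{-2/\eta}\leqslant1/d$. These two results keep the condition $d\beta_2\lesssim1$ but have no factor $e^{\beta_1}$, so for large scores they cover cases that ours do not. \citet{zhang2022langevin} and \citet{li2026} bound the bias for log-quadratic targets, with model-dependent constants.

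Conditions on $d\beta_2$ are of Dobrushin type. Even their spectral version \citep{hayes2006} uses absolute values of worst-case influences and misses cancellations. Conditions on the signed Hessian are known for the exact, reversible, single-site Glauber dynamics \citep{eldan2022,anari2024}. Bakry--\'Emery methods have also been applied to reversible dynamics on the cube \citep{wang2026,chen2026}. The chains studied here are parallel, need not be reversible, and have an unknown stationary law.

Several ideas in our proofs are borrowed. Gradient estimates and the reverse Poincar\'e inequality come from Bakry--\'Emery theory \citep{bakry2014}. Summing one-step errors along the semigroup goes back to \citet{talay1990}, and was used on the cube by \citet{bresler2019} and \citet{reinert2019}. In $\rb^d$, a first-order bias without third derivatives is due to \citet{pedrotti2026}. Log-Sobolev inequalities for mixtures \citep{chen2021} are a counterpart of Proposition~\ref{prop:all} for exact dynamics.

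\section{Binary scores and their Jacobians}
Let $\X=\{-1,1\}^d$, with Hamming distance $\ell$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|f\|=\max_{y\in\X}|f(y)|$, and $\nu f$ for the mean of $f$ under $\nu$.

\subsection{Discrete derivatives}
Let $y^j$ be $y$ with its $j$-th sign flipped. The derivative $\partial_jf(y)=\frac{y_j}{2}[f(y)-f(y^j)]$ does not depend on $y_j$. We collect these derivatives in a vector $Df$, or in a matrix with columns $\partial_jf$ if $f$ is vector-valued. The multilinear extension $\tilde f(m)$, $m\in[-1,1]^d$, is the mean of $f$ under the product law with mean $m$, and $\nabla\tilde f=\widetilde{Df}$. A function that is $1$-Lipschitz for $\ell$ has $\|Df\|\leqslant\sqrt d/2$. Hence, using Kantorovich duality for the second inequality,
\begin{equation}\label{eq:dual}
|f(y)-f(z)|\leqslant2\|Df\|\sqrt{\ell(y,z)},\qquad
\TV(\nu,\nu')\leqslant W(\nu,\nu')\leqslant\frac{\sqrt d}{2}\sup_{\|Df\|\leqslant1}|\nu f-\nu'f| .
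\end{equation}
For a positive law $q$, the Glauber score of \citet{gissler2026} is $g=D\log q$. It satisfies $\E_q[y_j|y_{-j}]=\tanh g_j(y)$. We will also use Schur's test: the operator norm of a matrix is at most the largest of its absolute row and column sums.

\subsection{Scores of noisy data}
In the model of \citet{bach2025}, $x$ has a prior $p$ on $\X$, and $y$ given $x$ has law proportional to $e^{\alpha x^\top y}$. The law $q_\alpha(y)\propto\sum_xp(x)e^{\alpha x^\top y}$ of $y$ extends to $\rb^d$. Its score is $s_\alpha=\nabla\log q_\alpha=\alpha\hat x$, where $\hat x(y)=\E[x|y]$ is the denoiser. As usual in discrete diffusion \citep{campbell2022}, probability ratios are posterior means: $q_\alpha(y^j)/q_\alpha(y)=\E[e^{-2\alpha x_jy_j}|y]$. One call to the denoiser therefore also gives the Glauber score,
$$g_j(y)=-\tfrac{y_j}{2}\log\big(\cosh2\alpha-y_j\hat x_j(y)\sinh2\alpha\big).$$
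Let $\Lambda\in[1,d]$ satisfy $\cov(x|y)\preceq\Lambda I$ for all $y\in\X$. The value $\Lambda=d$ works for every prior.

\begin{lemma}[Jacobians of noisy scores]\label{lem:noisy}
Let $\alpha\leqslant1/8$, $s\in\{s_\alpha,g\}$ and $y\in\X$. Then $\|s(y)\|_\infty\leqslant\alpha$, $\|Ds(y)\|_\op\leqslant e^{10\alpha}\alpha^2\Lambda$, and the rows and columns of $Ds(y)$ have norm at most $e^{10\alpha}\alpha^2\sqrt\Lambda$. Moreover $|s_{\alpha,j}-g_j|\leqslant\alpha^2$ and $|\partial_js_{\alpha,j}|\leqslant\alpha^2$.
\end{lemma}
\begin{proof}
The entries of $\nabla s_\alpha=\alpha^2\cov(x|y)$ are at most $\alpha^2$ in absolute value on $\rb^d$, and $g_j$ is the average of $s_{\alpha,j}$ along an edge. This gives the first claim and the last two.

Let $\Sigma=\cov(x|y)$. Its rows have squared norm $(\Sigma^2)_{ii}\leqslant\Lambda$. Set $t=\tanh2\alpha$ and $v_j=t/(1-ty_j\hat x_j)\leqslant\bar v:=2\alpha e^{4\alpha}$. Flipping $y_j$ reweights the posterior by $1-ty_jx_j$, so that
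$$Ds_\alpha=\tfrac\alpha2\Sigma\diag(v),\qquad
\partial_jg_i=\tfrac{y_iy_j}{4}\log(1+y_iy_jv_iv_j\Sigma_{ij})\ \ (i\neq j),\qquad\partial_ig_i=0 .$$
The claims for $s_\alpha$ follow. Next, $\bar v^2\leqslant2\alpha\leqslant1/4$, and $|\log(1+\xi)-\xi|\leqslant\xi^2$ for $|\xi|\leqslant1/2$. So $Dg$ is the off-diagonal part of $\frac14\diag(v)\Sigma\diag(v)$, up to entries of size at most $\frac14\bar v^4\Sigma_{ij}^2$. Deleting the diagonal of a positive semidefinite matrix does not increase its operator norm. By Schur's test, $\|Dg\|_\op\leqslant\frac14\bar v^2(1+\bar v^2)\Lambda\leqslant e^{10\alpha}\alpha^2\Lambda$. Likewise $|\partial_jg_i|\leqslant e^{10\alpha}\alpha^2|\Sigma_{ij}|$.
\end{proof}

\section{Convergence of discrete Langevin samplers}
For a step-size $\eta>0$, set
$$a=1/\eta,\qquad\rho=\tanh a,\qquad h=1-\rho^2\in[e^{-2/\eta},4e^{-2/\eta}].$$
The number $h$ acts as a time increment. Fix the number of stages $k\in\{1,2\}$. Let $K(y,\cdot)$ be the product law with means $\tanh(ay_i+\frac k2s_i(y))$, and let $N(y,\cdot)$ be the product law with mean $\rho y$. The one-stage sampler has kernel $T=K$. The two-stage sampler has kernel $T=NK$, that is, a step of $N$ followed by a step of $K$. All transitions have positive probability, so $T$ has a unique stationary law $q'$. Let $\tmix$ be the first $n$ with $\max_y\TV(T^n(y,\cdot),q')\leqslant1/4$.

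\paragraph{Assumptions.}
The score is any map $s:\X\to\rb^d$ such that, for some $\gamma\leqslant L$ and all $y\in\X$,
\begin{equation}\label{eq:reg}
\|s(y)\|_\infty\leqslant\beta_1,\qquad\|Ds(y)\|_\op\leqslant L,\qquad
\text{rows and columns of $Ds(y)$ have norm}\leqslant\gamma .
\end{equation}
The last condition always holds with $\gamma=L$. \eq{old} implies \eq{reg} with $L=d\beta_2$ and $\gamma=\sqrt d\beta_2$.

\subsection{Contraction}
We track the Euclidean norm of the gradients of test functions. The proof is in Appendix~\ref{app:contract}.

\begin{proposition}[Spectral contractivity]\label{prop:contract}
Assume \eq{reg}, and let $\lambda=1-e^{k\beta_1}(L+2k\gamma^2e^{2k\gamma})$. For every $\eta>0$ and $f:\X\to\rb$, pointwise on $\X$,
$$|DTf|^2\leqslant e^{-k\lambda h}\,T|Df|^2 .$$
Consequently $W(T^n(y,\cdot),T^n(z,\cdot))\leqslant e^{-k\lambda hn/2}\sqrt{d\,\ell(y,z)}$ and $W(T^n(y,\cdot),q')\leqslant d\,e^{-k\lambda hn/2}$.
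\end{proposition}

If $4kLe^{k\beta_1}\leqslant1$, then $1-\lambda\leqslant\frac14(1+\frac12\sqrt e)<\frac12$. This covers the hypotheses of \citet{bach2025}, with a rate of the same order. The prefactor $\sqrt{d\,\ell(y,z)}$ replaces their $\ell(y,z)$, which does not affect the resulting bound $O(h^{-1}\log d)$ on the mixing time. As $\beta_1,\gamma\to0$, the condition $\lambda>0$ becomes $L<1$.

For an example beyond Dobrushin's condition, take $s(y)=\tanh(cHy)$, where $H$ is orthogonal with entries $\pm d^{-1/2}$. Taylor's formula and Schur's test give $L\leqslant c+c^2$, so $\lambda>0$ for a small constant $c$. Yet the matrix $(\max_y|\partial_js_i(y)|)_{ij}$ has spectral radius of order $\sqrt d$.

\subsection{Stationary bias}
Let $q$ be a positive target with Glauber score $g$. Define the score error $\Delta$ and two size parameters by
$$\Delta=\big(\E_q|s-g|^2\big)^{1/2}+\max_y\Big(\sum_j\partial_js_j(y)^2\Big)^{1/2},\qquad
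F=\|Ds\|\leqslant\gamma\sqrt d,\qquad S=\big(\E_q|g|^2\big)^{1/2}.$$
Note that $\Delta=0$ when $s=g$. The next result is proved in Appendix~\ref{app:bias}.

\begin{proposition}[Bias at every step-size]\label{prop:bias}
Assume \eq{reg} and $\max_y\|g(y)\|_\infty\leqslant\beta_1$. Let $\Err=\Delta+hF+hL^{k-1}S$. If $\lambda>0$, then for every $\eta>0$,
$$W(q',q)\leqslant\frac c\lambda\sqrt d\,\Err,\qquad
\TV(q',q)\leqslant c\Big(\frac\Err\lambda+hF\log\frac1h\Big).$$
For any value of $\lambda$, if $\gamma\leqslant1$, then $\TV(q',q)\leqslant e^{c(1+L)}\big[(1+h\,\tmix)\Err+hF\log\frac1h\big]$. The constant $c$ depends only on an upper bound on $\beta_1$.
\end{proposition}

Under \eq{old}, $g_j$ is an average of $s_j$ along an edge. Thus $|g_j|\leqslant\beta_1$, $\Delta\leqslant2\beta_2\sqrt d$, $F\leqslant d\beta_2$ and $S\leqslant\beta_1\sqrt d$. When $4kd\beta_2e^{k\beta_1}\leqslant1$, we get, with $C$ depending only on $\beta_1$,
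$$W(q',q)\leqslant C\,d\,(\beta_2+h\sqrt d\beta_2+h\beta_1)\quad(k=1),\qquad
W(q',q)\leqslant C\,d\beta_2\,(1+hd)\quad(k=2).$$
The step-sizes allowed in \eq{oldbias} have $hd\leqslant4$, which gives the announced bound $Cd\beta_2$. With $s=g$ and $k=2$, the bound is $ChLd/\lambda$.

\subsection{Application to noisy data}
In this section $q=q_\alpha$ with $\alpha\leqslant1/8$, $s\in\{s_\alpha,g\}$, and $c$ denotes universal constants.

\begin{proposition}[Bounded posterior covariance]\label{prop:noisy}
Assume that $\lambda_\alpha=1-e^{17\alpha}\alpha^2\Lambda>0$. Then Proposition~\ref{prop:contract} holds for both samplers with $\lambda\geqslant\lambda_\alpha$. The two-stage sampler satisfies
$$W(q',q_\alpha)\leqslant\frac{c\,\alpha^2d}{\lambda_\alpha}\big(1+h\sqrt\Lambda\big),\qquad
\TV(q',q_\alpha)\leqslant\frac{c\,\alpha^2\sqrt d}{\lambda_\alpha}\Big(1+h\sqrt\Lambda\log\frac eh\Big).$$
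If $s=g$, the term $1$ can be dropped from both parentheses.
\end{proposition}
\begin{proof}
Take $\beta_1,L,\gamma$ from Lemma~\ref{lem:noisy}. Then $L<1$ and $\gamma^2=e^{10\alpha}\alpha^2L\leqslant1/16$. Hence $4\gamma^2e^{4\gamma}\leqslant5\alpha L$ and $1-\lambda\leqslant e^{7\alpha}L$. Apply Proposition~\ref{prop:bias} with $\Delta\leqslant2\alpha^2\sqrt d$ and $F+LS\leqslant c\alpha^2\sqrt{\Lambda d}$, where we used $S\leqslant\alpha\sqrt d$ and $\alpha\sqrt\Lambda\leqslant1$.
\end{proof}

For any prior with $\alpha^2d\leqslant1/2$ and $d$ large, the total variation bias is thus $O(d^{-1/2}+h\log(e/h))$. With $s=g$, accuracy $\delta\leqslant1/2$ costs $O(\delta^{-1}\log(1/\delta)\log(d/\delta))$ calls to the denoiser.

For an Ising prior $p(x)\propto\exp(\frac12x^\top Jx+b^\top x)$ with $0\preceq J\prec I$, every posterior is an Ising model with the same $J$. The Poincar\'e inequality of \citet{eldan2022} bounds its covariance by $(1-\|J\|_\op)^{-1}I$, so $\alpha$ may be a constant. In sequential sampling with several measurements, each conditional law is $q_\alpha$ for an exponentially tilted prior. The proposition then applies to each measurement, provided $\Lambda$ is valid for the tilted priors, as it is in these two cases.

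Without information on the prior, contraction may fail when $\alpha^2d>1$, but mixing persists somewhat further. The proof is in Appendix~\ref{app:all}.

\begin{proposition}[Arbitrary priors]\label{prop:all}
For every prior, both samplers and every $\eta>0$,
$$\tmix\leqslant h^{-1}e^{c(1+\alpha^2d)}\log(2d).$$
If $\alpha^2\sqrt d\leqslant1/4$, then also
$$\TV(q',q_\alpha)\leqslant e^{c(1+\alpha^2d)}\log(2d)\Big(d^{-1/2}+h\log\frac eh\Big),$$
and the term $d^{-1/2}$ can be dropped if $s=g$. Conversely, if $p$ is uniform on $\{1_d,-1_d\}$, $s=s_\alpha$ and $\eta\leqslant1$, then $\tmix\geqslant\frac18e^{\alpha^2d/128}-2$ for both samplers.
\end{proposition}

\section{Relation to Gaussian smoothing}
If $y$ is $x$ plus Gaussian noise of covariance $\sigma^2I$, the Hessian of its log-density is $-\sigma^{-2}I+\sigma^{-4}\cov(x|y)$. Its law is strongly log-concave exactly when $\sigma^{-2}\sup_y\|\cov(x|y)\|_\op<1$, which underlies the method of \citet{saremi2024}. For Bernoulli noise, the conditional mean of $y_i$ divided by its conditional standard deviation is $x_i\sinh\alpha$. At equal signal-to-noise ratio, $\alpha$ therefore corresponds to $1/\sigma$ to first order. The condition $\alpha^2\Lambda<1-O(\alpha)$ is then the log-concavity condition, including its constant. This makes quantitative an analogy suggested by \citet{bach2025}.

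\section{Synthetic examples}
Three explicit families show which parts of our bounds are optimal. They are constructed in Appendix~\ref{app:lower}.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $L>1$, $\beta_1>0$, and then $\eta$ small enough. There are scores satisfying \eq{old} with $\beta_2=L/d$ for which both samplers have $\tmix\geqslant e^{\Omega(d)}$.
\item[(b)] If $\beta_2\leqslant2\beta_1$, there is a convex $\log q$ satisfying \eq{old} for which $W(q',q)=\frac d2\tanh(\beta_2/4)$, for both samplers and all $\eta$.
\item[(c)] If $d$ is even and $L<\beta_1$, there is a target for which $s=g$ satisfies \eq{reg} and the two-stage sampler has $W(q',q)\geqslant\frac{hd}{8}\tanh(L)\tanh(\beta_1-L)$ for all $\eta$.
\end{enumerate}
\end{proposition}

Part (a) shows that the threshold $L=1$ cannot be raised. Part (b) matches the bound $Cd\beta_2$ that replaces \eq{oldbias}. Part (c) matches the bound $ChLd$ for the Glauber score, for fixed $\beta_1$ and small $L$.

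\section{Conclusion}
For bounded scores, the two discrete Langevin samplers behave like their Euclidean model: a spectral condition gives contraction, and the discretization bias is of first order in the time increment. We leave three questions open: (1) whether the dependence on $\beta_1$ can be removed; (2) whether the factor $\log(1/h)$ in total variation is needed; (3) whether it is enough to bound the posterior covariance at typical $y$.

{\small
\begin{thebibliography}{99}
\bibitem[Anari et~al.(2024)]{anari2024} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. \emph{SODA}, 2024.
\bibitem[Bach and Saremi(2025)]{bach2025} F.~Bach and S.~Saremi. Sampling binary data by denoising through score functions. \emph{ICML}, 2025. arXiv:2502.00557.
\bibitem[Bakry et~al.(2014)]{bakry2014} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
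\bibitem[Boucheron et~al.(2013)]{blm2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bresler and Nagaraj(2019)]{bresler2019} G.~Bresler and D.~Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. \emph{Ann. Appl. Probab.}, 29, 2019.
\bibitem[Campbell et~al.(2022)]{campbell2022} A.~Campbell, J.~Benton, V.~De~Bortoli, T.~Rainforth, G.~Deligiannidis, and A.~Doucet. A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.
\bibitem[Chen et~al.(2021)]{chen2021} H.-B. Chen, S.~Chewi, and J.~Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.}, 281, 2021.
\bibitem[Chen et~al.(2026)]{chen2026} Z.~Chen, Z.~Chen, and X.~Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.
\bibitem[Eldan et~al.(2022)]{eldan2022} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.
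\bibitem[Gissler et~al.(2026)]{gissler2026} A.~Gissler, S.~Saremi, and F.~Bach. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.
\bibitem[Hayes(2006)]{hayes2006} T.~P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. \emph{FOCS}, 2006.
\bibitem[Lee et~al.(2021)]{lee2021} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[Li and Zhang(2026)]{li2026} G.~Li and R.~Zhang. Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123, 2026.
\bibitem[Mossel et~al.(2006)]{mossel2006} E.~Mossel, R.~O'Donnell, O.~Regev, J.~Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 154, 2006.
\bibitem[O'Donnell(2014)]{odonnell2014} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
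\bibitem[Pedrotti and Whalley(2026)]{pedrotti2026} F.~Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.
\bibitem[Reinert and Ross(2019)]{reinert2019} G.~Reinert and N.~Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Ann. Appl. Probab.}, 29, 2019.
\bibitem[Saremi et~al.(2024)]{saremi2024} S.~Saremi, J.~W. Park, and F.~Bach. Chain of log-concave Markov chains. \emph{ICLR}, 2024.
\bibitem[Talay and Tubaro(1990)]{talay1990} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 1990.
\bibitem[Wang(2026)]{wang2026} S.~Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.
\bibitem[Zhang et~al.(2022)]{zhang2022langevin} R.~Zhang, X.~Liu, and Q.~Liu. A Langevin-like sampler for discrete distributions. \emph{ICML}, 2022.
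\end{thebibliography}}

\appendix
\section{Proof of Proposition~\ref{prop:contract}}\label{app:contract}
Flipping one input bit perturbs the mean of the output law. The following lemma shows that the $d$ resulting likelihood ratios are controlled jointly by the operator norm of the perturbations.

Consider a product law on $\X$ with mean $m\in(-1,1)^d$. Let $\sigma_i^2=1-m_i^2$ and $\phi_i(y')=(y_i'-m_i)/\sigma_i$. Let $w$ be a $d\times d$ matrix with columns $w_j$, and set $\omega=\max_j|w_j|$ and $Z_j=\prod_i(1+w_{ij}\phi_i)$. By independence and multilinearity, $\E Z_j=1$ and $\E[Z_jf]=\tilde f(m+\sigma\circ w_j)$, where $\circ$ is the entrywise product.

\begin{lemma}[Perturbations of a product law]\label{lem:product}
For every $f:\X\to\rb$:
\begin{enumerate}
\item[(i)] $\E Z_j^2\leqslant e^{\omega^2}$, $\var Z_j\leqslant|w_j|^2e^{\omega^2}$, and $\var f\leqslant\max_i\sigma_i^2\cdot\E|Df|^2$;
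\item[(ii)] $\sum_j\cov(Z_j,f)^2\leqslant e^{\omega^2}\|w\|_\op^2\var f$;
\item[(iii)] there are $\chi_j\geqslant0$ with $\sum_j\chi_j^2=\var f$, $\sigma_j|\E\partial_jf|\leqslant\chi_j$ and $\sigma_j|\cov(Z_j,\partial_jf)|\leqslant\sqrt2e^{\omega^2/2}|w_j|\chi_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The products $\phi_A=\prod_{i\in A}\phi_i$ form an orthonormal basis. Write $f=\sum_Af_A\phi_A$ and $w_j^A=\prod_{i\in A}w_{ij}$. Then $Z_j=\sum_Aw_j^A\phi_A$ and $\sigma_j\partial_jf=\sum_{A\not\ni j}f_{A\cup j}\phi_A$. Part (i) follows from $\E Z_j^2=\prod_i(1+w_{ij}^2)$ and $\sum_j\sigma_j^2\E(\partial_jf)^2=\sum_A|A|f_A^2$.

For (ii), let $c\in\rb^d$, and let $V_n$ be the matrix with columns $c_jw_j^{\otimes(n-1)}$. Then $|\sum_jc_jw_j^{\otimes n}|=|wV_n^\top|\leqslant\|w\|_\op\,\omega^{n-1}|c|$. Therefore
$$\var\sum_jc_jZ_j=\sum_{A\neq\emptyset}\Big(\sum_jc_jw_j^A\Big)^2\leqslant\sum_{n\geqslant1}\frac1{n!}\Big|\sum_jc_jw_j^{\otimes n}\Big|^2\leqslant e^{\omega^2}\|w\|_\op^2|c|^2 .$$
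Take $c_j=\cov(Z_j,f)$ and apply Cauchy--Schwarz to $|c|^2=\cov(\sum_jc_jZ_j,f)$.

For (iii), take $\chi_j^2=\sum_{A\ni j}f_A^2/|A|$. Then $\sigma_j|\E\partial_jf|=|f_{\{j\}}|\leqslant\chi_j$, and
$$\Big(\sum_{\emptyset\neq A\not\ni j}f_{A\cup j}w_j^A\Big)^2\leqslant\chi_j^2\sum_{n\geqslant1}\frac{n+1}{n!}|w_j|^{2n}\leqslant2\chi_j^2|w_j|^2e^{\omega^2}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Fix $y$. Let $b=\frac k2s$, $\zeta_i=ay_i+b_i(y)$ and $B_{ij}=b_i(y^j)-b_i(y)=-ky_j\partial_js_i(y)$. The matrix $B$ has operator norm at most $kL$, and rows and columns of norm at most $k\gamma$. We apply the lemma to $K(y,\cdot)$, for which $m_i=\tanh\zeta_i$ and $\sigma_i=1/\cosh\zeta_i$, with
$$w_{ij}=\frac{\tanh(\zeta_i+B_{ij})-\tanh\zeta_i}{\sigma_i}=\frac{\sinh B_{ij}}{\cosh(\zeta_i+B_{ij})}
=\sigma_i\int_0^{B_{ij}}\frac{\cosh^2\zeta_i}{\cosh^2(\zeta_i+\xi)}\,d\xi .$$
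Since $\log\cosh$ is $1$-Lipschitz and $h=1/\cosh^2a$, both $\sigma_i$ and $1/\cosh(\zeta_i+B_{ij})$ are at most $\bar\sigma=\sqrt h\,e^{k\beta_1/2}$. For the same reason the integrand is within $2|\xi|e^{2|\xi|}$ of $1$, so $|w_{ij}/\sigma_i-B_{ij}|\leqslant e^{2k\gamma}B_{ij}^2$. Using $|\sinh\xi|\leqslant|\xi|e^{|\xi|}$ and Schur's test,
\begin{equation}\label{eq:w}
|w_j|\leqslant\bar\sigma ke^{k\gamma}|\partial_js(y)|,\qquad
\|w\|_\op\leqslant\bar\sigma\big(kL+k^2\gamma^2e^{2k\gamma}\big).
\end{equation}
The mean of $K(y^j,\cdot)$ is $m+\sigma\circ w_j-2y_j\theta_je_j$, where $e_j$ is the $j$-th basis vector and, with $b'=b_j(y^j)$,
$$\theta_j=\frac{\tanh(a+b')-\tanh(-a+b')}{2}=\rho\,\frac{1-\tanh^2b'}{1-\rho^2\tanh^2b'}\in[0,\rho].$$
As $\tilde f$ is affine in each variable, $Kf(y^j)=\E[Z_jf]-2y_j\theta_j\E[Z_j\partial_jf]$. This gives the exact identity
\begin{equation}\label{eq:identity}
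\partial_jKf(y)=\theta_j\,\E[Z_j\partial_jf]-\tfrac{y_j}{2}\cov(Z_j,f).
\end{equation}
By Cauchy--Schwarz and parts (i) and (ii) of the lemma,
$$|DKf(y)|\leqslant e^{\omega^2/2}\big(\rho+\tfrac12\bar\sigma\|w\|_\op\big)\big(K|Df|^2(y)\big)^{1/2}.$$
By \eq{w} and $\rho\leqslant1-h/2$, the logarithm of the prefactor is at most
$$-\tfrac h2+\tfrac12\bar\sigma^2\big(kL+2k^2\gamma^2e^{2k\gamma}\big)=-\tfrac h2+\tfrac{kh}2(1-\lambda).$$
This settles $k=1$. For $k=2$, we have $DNf=\rho NDf$, so $|DNf|^2\leqslant e^{-h}N|Df|^2$. Composing the two estimates proves the claim for $NK$, and also for $KN$. The bounds on $W$ follow by iteration and \eq{dual}.
\end{proof}

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}
\paragraph{A product kernel.}
We work with $P=KN^{k-1}$, whose stationary law is $\pi=q'N^{k-1}$. For $k=2$ we have $q'=\pi K$, $P^{n+1}=KT^nN$ and $T^{n+1}=NP^nK$, so the mixing times of $P$ and $T$ differ by at most one. The law $P(z,\cdot)$ is a product. For any score, direct computation shows that its mean $m^P(z)$ satisfies
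\begin{equation}\label{eq:drift}
m^P_j(z)-z_j=r(s_j(z))\,\big[u(s_j(z))-z_j\big],
\end{equation}
where
\begin{align*}
r(\xi)&=\frac1{1+e^{2a-\xi}}+\frac1{1+e^{2a+\xi}}, & u(\xi)&=\frac{\sinh\xi}{\cosh\xi+e^{-2a}} &&(k=1),\\
r(\xi)&=\frac h{1-\rho^2\tanh^2\xi}, & u(\xi)&=\rho\tanh\xi &&(k=2).
\end{align*}
In the rest of this appendix $\gamma\leqslant1$, which is automatic if $\lambda>0$. The letter $C$ denotes constants bounded by $e^{c(1+L)}$, with $c$ depending only on an upper bound on $\beta_1$. If $\lambda>0$, then $L<1$ and the dependence on $L$ disappears. On $[-\beta_1,\beta_1]$ we have $|r|,|r'|\leqslant Ch$, $|u'|\leqslant1$ and $|u(\xi)-\rho^{k-1}\tanh\xi|\leqslant(2-k)h|\xi|$.

\paragraph{Step 1: one-step estimates.}
For $t\in(0,1]$, let $P_t(z,\cdot)$ be the product law with mean $(1-t)z+t\,m^P(z)$. By concavity of $1-\xi^2$, its coordinate variances are at least $t$ times those of $K(z,\cdot)$, hence at least $th/C$. By \eq{drift} they are at most $Ch$. The derivation of \eq{identity} applies to $P_t$, with two changes. The number $\theta_j$ becomes $1-t+t\rho^{k-1}\theta_j$, which lies in $[0,1]$ and within $Ch$ of $1$. Row $i$ of $w$ is multiplied by $t\rho^{k-1}$ times the ratio of the old to the new standard deviation, a factor in $[0,1]$. So \eq{w} still holds.

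Write $\var$ for the variance under $P_t(z,\cdot)$, summed over components for vector-valued functions. Lemma~\ref{lem:product} and \eq{identity} give, at the point $z$,
\begin{align}
\frac{th}{C}\big(|DP_tf|^2+|P_tDf|^2\big)&\leqslant\var f\leqslant Ch\|Df\|^2,\label{eq:b1}\\
\sum_j|\partial_jP_t\partial_jf|&\leqslant CF\min\big\{(h\var Df)^{1/2},\,(t^{-1}\var f)^{1/2}\big\},\label{eq:b2}\\
|DP_tf-P_tDf|&\leqslant Ch\|Df\|+C(h\var Df)^{1/2}.\label{eq:b3}
\end{align}
Indeed, the left side of \eq{b1} follows from (ii) and (iii), and the right side from (i). For \eq{b2}, $\partial_j\partial_jf=0$ gives $|\partial_jP_t\partial_jf|=\frac12|\cov(Z_j,\partial_jf)|$. We bound this by (i) or by (iii), and sum by Cauchy--Schwarz using $|w|\leqslant C\sqrt hF$. For \eq{b3}, the $j$-th entry is $(\theta_j-1)\E\partial_jf+\theta_j\cov(Z_j,\partial_jf)-\frac{y_j}2\cov(Z_j,f)$ with $y=z$, and we use (i) and (ii).

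\paragraph{Step 2: smoothing.}
Define the seminorm $[\varphi]=\sup_{t,z}(\var\varphi)^{1/2}\leqslant\|\varphi\|$, and let $n_1=\lceil1/h\rceil$. We claim that for vector-valued $\varphi$ and real $f$,
\begin{equation}\label{eq:smooth}
\|DP^n\varphi\|\leqslant\frac{C\|\varphi\|}{\sqrt{nh}}\quad(1\leqslant n\leqslant n_1),\qquad
[DP^nf]\leqslant\frac{C\|Df\|}{\sqrt{n+1}}\quad(0\leqslant n\leqslant n_1).
\end{equation}
Appendix~\ref{app:contract} gives $|DP^n\varphi|^2\leqslant e^{-k\lambda hn}P^n|D\varphi|^2$, and $e^{-k\lambda hn}\leqslant C$ for $n\leqslant n_1$. With \eq{b1} at $t=1$,
$$\|\varphi\|^2\geqslant\sum_{i<n}P^{n-1-i}\big(P|P^i\varphi|^2-|P^{i+1}\varphi|^2\big)\geqslant\frac hC\sum_{i<n}P^{n-1-i}|DP^{i+1}\varphi|^2\geqslant\frac{nh}{C}|DP^n\varphi|^2 .$$
This is the first claim. By \eq{b1}, it implies $[P^n\varphi]\leqslant C\|\varphi\|/\sqrt{n+1}$ for $0\leqslant n\leqslant n_1$.

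Now let $\|Df\|\leqslant1$ and $f_n=P^nf$. We have $Df_n=P^nDf+\sum_{i<n}P^{n-1-i}(DPf_i-PDf_i)$. By \eq{b3}, for $n\leqslant n_1$,
$$[Df_n]\leqslant\frac C{\sqrt{n+1}}+\sum_{i<n}\frac C{\sqrt{n-i}}\big(h+\sqrt h\,[Df_i]\big).$$
Let $n_0=\lfloor c_0/h\rfloor$ with $c_0\leqslant1$, and let $M=\max_{n\leqslant n_0}\sqrt{n+1}\,[Df_n]$. Since $\sum_{i<n}((n-i)(i+1))^{-1/2}\leqslant4$, we get $M\leqslant C_1+C_1\sqrt{c_0}M$, for a constant $C_1\geqslant1$ of type $C$ that does not depend on $c_0$. Choosing $c_0=(2C_1)^{-2}$ gives $M\leqslant2C_1$. For $n_0<n\leqslant n_1$, apply this bound to $f_{n-n_0}$, using $\|Df_{n-n_0}\|\leqslant C$ and $n_0+1\geqslant c_0(n+1)/3$. This proves \eq{smooth}.

\paragraph{Step 3: integration by parts in the noise.}
Let $y\sim q$ and $z\sim N^{k-1}(y,\cdot)$, so that $z=y$ if $k=1$. Let $\nu$ be the law of $z$, let $\mu=\tanh g(y)$, and let $\E_j$ denote expectation given $(y_{-j},z_{-j})$. Then $\E_jy_j=\mu_j$ and $\E_jz_j=\rho^{k-1}\mu_j$. For $k=2$, maps $U,\Psi_1,\Psi_2:\X\to\rb^d$ and $\Psi=\Psi_1(z)+\Psi_2(y)$, we claim that
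\begin{equation}\label{eq:ibp}
\big|\E\,\Psi^\top(U(z)-U(y))\big|\leqslant hS\,(\E|\Psi|^2)^{1/2}\max_\X\|DU\|_\op+2h\big(\|D\Psi_1\|+\|D\Psi_2\|\big)\|DU\| .
\end{equation}
To see this, write $U(z)-U(y)=\sum_j(z_j-y_j)J_j$, where $J=\int_0^1\widetilde{DU}(y+\xi(z-y))\,d\xi$. The matrix $J$ is an average of values of $DU$, and its column $J_j$ depends only on $(y_{-j},z_{-j})$. Given these variables, $\Psi$ is affine in $(y_j,z_j)$, and so
$$\E_j[(z_j-y_j)\Psi]=(1-\rho)\big\{-\mu_j\E_j\Psi+(1+\rho\mu_j^2)\partial_j\Psi_1(z)-(1-\mu_j^2)\partial_j\Psi_2(y)\big\}.$$
Take the inner product with $J_j$, sum over $j$ and take expectations. The first terms add up to $-(1-\rho)\E[\Psi^\top J\mu]$. Cauchy--Schwarz, $|\mu|\leqslant|g|$ and $1-\rho\leqslant h$ give \eq{ibp}.

\paragraph{Step 4: the last half-step when $k=2$.}
Let $V=\E|s(z)-s(y)|^2$. \eq{ibp} with $U=\Psi_1=-\Psi_2=s$ gives $V\leqslant hLS\sqrt V+4hF^2$, hence $V\leqslant h^2L^2S^2+8hF^2$.

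We use two standard facts about a product law $Q$ and an arbitrary law $Q'$ \citep[Chapters 4 and 8]{blm2013}. They are Han's inequality $\KL(Q'\|Q)\leqslant\sum_j\E_{Q'}\KL(Q'(\cdot|y_{-j})\|Q_j)$ and Marton's inequality $W(Q',Q)^2\leqslant\frac d2\KL(Q'\|Q)$. Take $Q=K(z,\cdot)$, and for $Q'$ the law of $y$ given $z$. The $j$-th term compares two bits with means $\tanh(az_j+g_j(y))$ and $\tanh(az_j+s_j(z))$. This divergence is a Bregman divergence of $\log\cosh$, whose second derivative is at most $Ch$ between the two arguments. Thus
$$\E\,\KL(Q'\|Q)\leqslant Ch\,\E|g(y)-s(z)|^2\leqslant Ch(\Delta^2+V)\leqslant C\Err^2 .$$
Averaging the inequalities of Pinsker and Marton over $z$ gives
\begin{equation}\label{eq:half}
\TV(\nu K,q)\leqslant C\Err,\qquad W(\nu K,q)\leqslant C\sqrt d\,\Err .
\end{equation}

\paragraph{Step 5: the error of one step.}
Let $\err(f)=|\nu Pf-\nu f|$. We show that, for both samplers,
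\begin{equation}\label{eq:local}
\err(f)\leqslant Ch\Err\|Df\|+Ch^{3/2}F\,[Df],\qquad\err(f)\leqslant C\Err\|f\| .
\end{equation}
Set $U_j=u(s_j)$ and $\Psi_j=r(s_j)P_t\partial_jf$, so that $\|\Psi\|\leqslant Ch\|P_tDf\|$. Differentiating $P_tf$ in $t$ and using \eq{drift},
$$\nu Pf-\nu f=\int_0^1\E\,\Psi(z)^\top(U(z)-z)\,dt=\int_0^1(I_1+I_2+I_3)\,dt,$$
where $I_1,I_2,I_3$ are the expected inner products of $\Psi(z)$ with $U(y)-\rho^{k-1}\mu$, with $\rho^{k-1}\mu-z$, and with $U(z)-U(y)$.

The properties of $u$ give $|I_1|\leqslant Ch(\Delta+(2-k)hS)\|P_tDf\|\leqslant Ch\Err\|P_tDf\|$.

Conditioning with $\E_j$ gives $I_2=-\sum_j\E[(1-\rho^{2k-2}\mu_j^2)\partial_j\Psi_j(z)]$. The product rule $\partial_j(\varphi\psi)(z)=\psi(z)\partial_j\varphi(z)+\varphi(z^j)\partial_j\psi(z)$ yields
\begin{equation}\label{eq:rule}
|\partial_j\Psi_i|\leqslant Ch\,|\partial_js_i|\,|P_t\partial_if|+Ch\,|\partial_jP_t\partial_if| .
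\end{equation}
With \eq{b2}, $|I_2|\leqslant Ch\Delta\|P_tDf\|+ChF\min\{\sqrt h\,[Df],\,t^{-1/2}\|f\|\}$.

The term $I_3$ vanishes if $k=1$. If $k=2$, we have $\|DU\|\leqslant F$. Also $|\partial_jU_i-u'(s_i)\partial_js_i|\leqslant C(\partial_js_i)^2$, so Schur's test gives $\|DU\|_\op\leqslant L+C\gamma^2\leqslant CL$. By \eq{rule}, the bound on the rows of $Ds$, and \eq{b1} applied to each $\partial_if$, we have $\|D\Psi\|\leqslant Ch\|Df\|+C\sqrt{h/t}\,[Df]$. Then \eq{ibp} gives
$$|I_3|\leqslant Ch^2(LS+F)\|Df\|+Ch^{3/2}t^{-1/2}F\,[Df].$$
Integrating in $t$, with $\|P_tDf\|\leqslant\|Df\|$, proves the first part of \eq{local}. For the second part when $k=1$, use instead $\|P_tDf\|\leqslant C\|f\|/\sqrt{th}$ from \eq{b1}, and the second term of the minimum. When $k=2$, use $\TV(\nu KN,qN)\leqslant\TV(\nu K,q)$ and \eq{half}.

\paragraph{Step 6: summation.}
With $f_n=P^nf$, we have $|\pi f-\nu f|\leqslant\sum_{n\geqslant0}\err(f_n)$. By \eq{smooth}, $\sum_{n<n_1}\sqrt h\,[Df_n]\leqslant C\|Df\|$ and $[Df_{n+n_1}]\leqslant C\sqrt h\,\|Df_n\|$. Since $hF\leqslant\Err$, \eq{local} gives
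\begin{equation}\label{eq:sum}
\sum_{n\geqslant0}\err(f_n)\leqslant C\Err\Big(\|Df\|+h\sum_{n\geqslant0}\|Df_n\|\Big).
\end{equation}
If $\lambda>0$, then $\|Df_n\|\leqslant e^{-\lambda hn/2}\|Df\|$, and so $|\pi f-\nu f|\leqslant C\Err\|Df\|/\lambda$.

Now let $\|f\|\leqslant1$, so that $\err(f_0)\leqslant C\Err$. For $1\leqslant n<n_1$, \eq{smooth} gives $\|Df_n\|\leqslant C/\sqrt{nh}$. Its second part, applied to $f_{\lceil n/2\rceil}$, gives $[Df_n]\leqslant C/(n\sqrt h)$. These indices contribute at most $C\Err+ChF\log(1/h)$. For the remaining indices, apply \eq{sum} to $f_{n_1}$, which has $\|Df_{n_1}\|\leqslant C$. If $\lambda>0$, they contribute at most $C\Err/\lambda$. In general, \eq{smooth} gives $\|Df_{n_1+n}\|\leqslant C\|f_n-\pi f\|$. Submultiplicativity of the distance to stationarity gives $\sum_n\|f_n-\pi f\|\leqslant4(\tmix+1)$, so they contribute at most $C\Err(1+h\,\tmix)$.

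For $k=1$ we have $\pi=q'$ and $\nu=q$, and \eq{dual} concludes. For $k=2$, write $q'f-qf=(\pi-\nu)Kf+(\nu K-q)f$. Apply the bounds above to $Kf$, which has $\|Kf\|\leqslant\|f\|$ and $\|DKf\|\leqslant C\|Df\|$, and bound the last term by \eq{half}.\qed

\section{Proof of Proposition~\ref{prop:all}}\label{app:all}
Let $R=\alpha\sqrt d$, so that $\|s\|\leqslant R$. It suffices to study the kernel $P$ of Appendix~\ref{app:bias}.

\paragraph{Upper bounds.}
Let $Q=P^{\lceil2/h\rceil}$, and let $Q_0$ be the same kernel with zero score. Then $Q_0$ is the noise operator with correlation $\rho^{k\lceil2/h\rceil}\leqslant1/e$. Let $\upsilon$ be the uniform law on $\X$, with norms $\|\cdot\|_{L^p}$. For correlations in $[0,1/2]$, Bonami's inequality \citep[Chapter 9]{odonnell2014} and Borell's reverse inequality \citep{mossel2006} give, for all functions $f$ and sets $E,E'$,
$$\|Q_0f\|_{L^4}\leqslant\|f\|_{L^2},\qquad\upsilon(1_{E'}\,Q_01_E)\geqslant\upsilon(E')^2\upsilon(E)^2 .$$

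Fix $y$ and let $G(\theta)=\log\sum_{y'}K(y,y')^\theta N(y,y')^{1-\theta}$. Then $G(0)=G(1)=0$. For $|\theta|\leqslant2$, with $b=\frac k2s(y)$, we have $G''(\theta)=\sum_ib_i^2/\cosh^2(ay_i+\theta b_i)\leqslant he^{4\alpha}R^2$. Thus $G(\theta)\leqslant\frac12\theta(\theta-1)he^{4\alpha}R^2$ for $\theta\in\{-1\}\cup[1,2]$. Let $Z$ be the likelihood ratio between the trajectories that define $Q$ and $Q_0$, including intermediate stages, from a given start. Let $A=3e^{4\alpha}R^2$. Successive conditioning gives $\E_0Z^\theta\leqslant e^{\theta(\theta-1)A/2}$ for the same $\theta$, where $\E_0$ refers to the zero score. By H\"older's inequality, for $f\geqslant0$ and $\kappa\geqslant2$,
$$Qf\leqslant e^{A/\kappa}(Q_0f^\kappa)^{1/\kappa},\qquad(Q_01_E)^2\leqslant e^A\,Q1_E .$$
The first bound and Bonami's inequality give $\|Qf\|_{L^{4\kappa}}\leqslant e^{A/\kappa}\|f\|_{L^{2\kappa}}$. Iterate with $\kappa=2,4,\dots,2^n$, where $n=\lceil\log_2(2d)\rceil$. Since $\|f\|\leqslant2\|f\|_{L^p}$ for $p\geqslant d$, we get $Q^n(y,E')\leqslant2e^A\upsilon(E')^{1/4}$ for all $y$ and $E'$.

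Let $\upsilon(E)\geqslant1/2$, $\delta=2^{-10}e^{-4A}$ and $E'=\{Q_01_E\leqslant\delta\}$. The reverse inequality gives $\upsilon(E')\leqslant4\delta$, hence $Q^n(y,E')\leqslant1/2$. Outside $E'$ we have $Q1_E\geqslant e^{-A}\delta^2$. So $Q^{n+1}(y,E)\geqslant2^{-21}e^{-9A}$ for all $y$. Every set or its complement has uniform measure at least $1/2$. Therefore any two rows of $Q^{n+1}$ are within $1-2^{-21}e^{-9A}$ in total variation, which proves the bound on $\tmix$.

For the bias, apply the last part of Proposition~\ref{prop:bias}, using Lemma~\ref{lem:noisy} with $\Lambda=d$. Then $\gamma\leqslant e^{5/4}/4<1$, both $L$ and $F$ are at most $4R^2$, $S\leqslant R$, and $\Delta\leqslant2R^2/\sqrt d$. Powers of $R$ are absorbed in $e^{c(1+R^2)}$.

\paragraph{Lower bound.}
Here $s_i(z)=\alpha\tanh(\alpha1_d^\top z)$. Let $P_+$ be the kernel with constant score $\alpha1_d$. By \eq{drift}, its stationary law $\pi_+$ is the product with means $u(\alpha)\geqslant\frac12\tanh\alpha\geqslant\alpha/4$. Hoeffding's inequality gives $\pi_+(1_d^\top z\leqslant\alpha d/8)\leqslant e^{-R^2/128}$. Outside this event $|s(z)-\alpha1_d|\leqslant2Re^{-R^2/4}$. Since $\KL(P(z,\cdot)\|P_+(z,\cdot))\leqslant\frac12|s(z)-\alpha1_d|^2$, Pinsker's inequality gives there $\TV(P(z,\cdot),P_+(z,\cdot))\leqslant Re^{-R^2/4}\leqslant e^{-R^2/128}$. Hence $\TV(\pi_+P,\pi_+)\leqslant2e^{-R^2/128}$, and
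$$\pi_+P^n(1_d^\top z>0)\geqslant1-(2n+1)e^{-R^2/128}.$$
By symmetry $\pi(1_d^\top z>0)\leqslant1/2$, so the left side is at most $3/4$ for $n=\tmix+1$. The claim follows.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
(a) Let $\bar y=1_d^\top y/d$ and $s_i(y)=\beta_1\tanh(L\bar y/\beta_1)$. This is a gradient and satisfies \eq{old} with $\beta_2=L/d$. If $y'\sim P(y,\cdot)$, then $\E\bar y'=\Phi(\bar y)$, where, with $b(\xi)=\frac k2\beta_1\tanh(L\xi/\beta_1)$,
$$\Phi(\xi)=\rho^{k-1}\Big[\tfrac{1+\xi}2\tanh(a+b(\xi))+\tfrac{1-\xi}2\tanh(-a+b(\xi))\Big].$$
The function $\Phi$ is nondecreasing on $[-1,1]$ and $\Phi(0)=0$. Also $\Phi'(0)=\rho^{k-1}(\rho+khL/2)=1+\frac{kh}2(L-1)+O(h^2)$, which exceeds $1$ for small $\eta$. Choose $\xi_0\in(0,1)$ with $\delta=\Phi(\xi_0)-\xi_0>0$. By Hoeffding's inequality, each step leaves $\{\bar y\geqslant\xi_0\}$ with probability at most $e^{-\delta^2d/2}$. By symmetry this set has stationary mass at most $1/2$. Hence $\tmix\geqslant\frac14e^{\delta^2d/2}-1$.

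(b) Let $q(y)\propto\exp\sum_i\psi(y_i)$ with $\psi'(\xi)=\beta_2(\min\{\max\{\xi,0\},1\}-\frac12)$. Then $\psi$ is convex and \eq{old} holds. On $\X$ we have $s(y)=\beta_2y/2$. Both samplers thus commute with all sign changes, and $q'$ is uniform. But $g_i=\frac12\int_{-1}^1\psi'=-\beta_2/4$, so $q$ is the product law with means $-\tanh(\beta_2/4)$. Its distance to the uniform law is $\frac d2\tanh(\beta_2/4)$.

(c) Let $\beta=\beta_1-L$ and $q(y)\propto\exp\sum_{i\leqslant d/2}(\beta y_{2i-1}+Ly_{2i-1}y_{2i})$. Then $s=g$ satisfies \eq{reg} with $\gamma=L$, and $s_{2i}(y)=Ly_{2i-1}$. In \eq{drift}, $r$ is even and $u$ is odd, so stationarity gives $\E_\pi z_{2i}=\rho\tanh(L)\,\E_\pi z_{2i-1}$. The same relation holds under $q'$, because $\pi=q'N$ and $N$ multiplies means by $\rho>0$. The function $f(y)=\frac12\sum_i(y_{2i}-\rho\tanh(L)\,y_{2i-1})$ is $1$-Lipschitz for $\ell$. It has $q'f=0$ and $qf=\frac d4(1-\rho)\tanh(L)\tanh(\beta)$. We conclude with $1-\rho\geqslant h/2$.\qed

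\end{document}
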